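\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}
\title{Minimax complexity of belief tree search\\
in Bayesian reinforcement learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian reinforcement learning requires planning in a tree that branches
on $K$ actions and on arbitrarily many observations. We study the number of
simulated transitions needed to find an $\eps$-optimal action with discount
factor $\gamma$. We give a search algorithm and a lower bound which together
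show that the optimal exponent $p^*$ of $1/\eps$ satisfies
$\gamma^{-p^*}\asymp Kp^*/(p^*-2)$, with universal constants. Thus, when
$K\gamma^3\ge1$, observations raise the effective branching factor only from
$K$ to $\CO(K)$. On the other hand, the Monte Carlo exponent $2$ is
unattainable for every $\gamma>0$, and $p^*=2+\Theta(K\gamma^2)$ as
$\gamma\to0$.
\end{abstract}

\section{Introduction}

An agent in an unknown Markov decision process (MDP) can act
Bayes-optimally by planning in a tree of future beliefs \citep{duff}. The
tree branches on the $K$ actions and on everything the agent might then
observe, so its branching factor $\phi$ is large or infinite. The
guarantees of \citet{dimi} need about $\eps^{-p}$ samples for regret $\eps$,
where $\gamma^{-p}=\phi$. Multilevel methods remove the dependence on $\phi$
\citep{beck}. Recently, the exponent was shown to be of order
$\log K/(1-\gamma)$ for a class of high-dimensional problems with
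$\gamma\ge1/2$ \citep{belA,belB}.

This paper identifies, up to a universal constant, the quantity that
replaces $\phi$ in an optimal search. The result covers all $K\ge2$ and
$\gamma\in(0,1)$ and needs no regularity of the transitions. It gives the
leading constant of the exponent for large $K$. It also shows that the
exponent $\max\{2,\log K/\log(1/\gamma)\}$ of open-loop planning
\citep{olop} cannot be achieved in general.

We first recall the framework. Section~\ref{sec:main} contains the
algorithms and results, and Section~\ref{sec:related} compares them with
earlier work. Complete proofs are in the Appendix.

\subsection{Bayesian Reinforcement Learning}

An MDP $\mu$ assigns to each state $s$ and action $a\in\CA$ a distribution
of the reward $r$ and the next state $s'$. The state space is any measurable
space, and $|\CA|=K\ge2$. We scale rewards to $[0,1-\gamma]$, so that
discounted returns lie in $[0,1]$. For rewards in $[0,1]$, replace $\eps$ by
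$\eps/\beta$ in all complexity bounds, where $\beta=1/(1-\gamma)$. The agent
holds a belief $\xi$ about $\mu$ and conditions it on each observed
transition.

\subsection{Belief-Augmented MDPs}

The hyper-states $\omega=(s,\xi)$ are the states of another MDP, whose
optimal values obey
\[
 V(\omega)=\max_a Q(\omega,a),\qquad
 Q(\omega,a)=\E[r+\gamma V(\omega')\mid\omega,a].
\]
The belief tree is this MDP unrolled from the current hyper-state
$\omega_0$. To simulate one of its transitions, we draw $\mu\sim\xi$, draw
$(r,s')$ from $\mu$, and update $\xi$. Our search needs nothing else. In
particular, it solves no sampled MDPs and uses only the bounds $0\le V\le1$
at the leaves.

\section{Complexity of belief tree search}\label{sec:main}

After stating the main theorem, we build the search from three components.
The first selects a good action, the second estimates the value of the best
action with very small bias, and the third keeps estimates of successive
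accuracies close to each other. We then construct the trees for the lower
bound.

\subsection{Assumptions and Notation}

\begin{assumption}[Sampling access]\label{ass}
A \emph{call} takes an action and either the root or a previously returned
node, and returns an independent draw of $(r,\omega')$. The planner knows
$K$ and $\gamma$, and learns about the tree only through calls. The
transition distributions are arbitrary.
\end{assumption}

We consider two tasks: to return an action $\hat a$ with expected regret
$\E[V(\omega_0)-Q(\omega_0,\hat a)]\le\eps$, and to return a number $\hat V$
with $\E|\hat V-V(\omega_0)|\le\eps$. All results hold for both. Let
$\CN(\eps)$ be the infimum, over planners that meet the requirement on every
tree, of the worst-case expected number of calls. Put
\[
 p^*=\limsup_{\eps\to0}\frac{\log\CN(\eps)}{\log(1/\eps)}.
\]
Constants hidden by $\CO$, $\Theta$ and $\asymp$ are universal, and
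$\|X\|_k=(\E|X|^k)^{1/k}$. For a target exponent $p>2$ we write
\[
 \lambda=\frac{p}{p-2},\qquad q=4^{-1/(p-2)}=2^{1-\lambda},\qquad
 \sigma_\eps=\frac{\eps}{pq}.
\]

\subsection{The Optimal Exponent}

A flat search to depth $\log_\gamma\eps$ costs $\eps^{-p}$ when the
branching factor is $\gamma^{-p}$. We therefore call $\gamma^{-p^*}$ the
effective branching factor.

\begin{theorem}\label{thm}
There are universal constants $0<c<C$ such that the following hold for all
$K\ge2$, $\gamma\in(0,1)$ and $p>2$.
\begin{enumerate}
\item[(a)] If $\gamma^{-p}\ge CK\lambda$, then
$\CN(\eps)=\CO\bigl(\lambda4^\lambda Kp^2(2/\eps)^p\bigr)$ for all
$\eps\in(0,1)$.
\item[(b)] If $\gamma^{-p}\le cK\lambda$, then
$\liminf_{\eps\to0}\eps^p\CN(\eps)>0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
For all $K\ge2$ and $\gamma\in(0,1)$, we have $p^*>2$ and
\begin{equation}\label{eq:law}
 cK\frac{p^*}{p^*-2}\le\gamma^{-p^*}\le CK\frac{p^*}{p^*-2}.
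\end{equation}
If $K\gamma^3\ge1$, then
\[
 \frac{\log K}{\log(1/\gamma)}\le p^*\le\frac{\log K+\log(3C)}{\log(1/\gamma)}.
\]
For fixed $K$ and $\gamma\to0$, we have $p^*=2+\Theta(K\gamma^2)$.
\end{corollary}

\subsection{Selecting a Branch}

In this subsection and the next, each action $a$ is an \emph{arm}: a source
of independent, identically distributed draws with unknown mean $\theta_a$
and variance at most $1$. Let $\theta^*=\max_a\theta_a$, and call
$\Delta(a)=\theta^*-\theta_a$ the gap of $a$. A \emph{difference} of $a$ and
$b$ is a fresh draw of $a$ minus a fresh draw of $b$. In a \emph{duel of
size $m$} we form three averages of $m$ such differences. Arm $a$ wins if
their median is positive, and otherwise $b$ wins. Before running
Alg.~\ref{alg:select}, we repeat arms so that their number is a power of $4$
below $4K$.

\begin{algorithm}[ht]
\caption{\textsc{Select}$(S,n)$}\label{alg:select}
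\begin{algorithmic}[1]
\STATE If $S$ has one arm, return it.
\STATE Draw a uniform subset $S'\subset S$ of size $|S|/4$. Let
 $a'=\textsc{Select}(S',2n)$.
\STATE Let $a''$ be the winner of a knock-out tournament on $S$ whose
 duels in round $i=1,2,\ldots$ have size $i^4n$.
\RETURN the winner of a duel of size $|S|n$ between $a'$ and $a''$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:select}
\textsc{Select}$(\CA,n)$ uses $\CO(Kn)$ draws, and the gap $G_n$ of its
output satisfies $\sum_{n\in\{1,2,4,\ldots\}}n\,\E G_n^2=\CO(1)$.
\end{lemma}

The tournament alone bounds each term of this sum. The random subset bounds
the whole sum, because only $\CO(1)$ arms are expected to beat its best
member, and each of those matters at only a few scales.

\subsection{Estimating the Value of the Best Branch}

Algorithm~\ref{alg:max} keeps an incumbent arm and tests it against
increasingly accurate challengers. A challenger with no real advantage is
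usually dismissed early and cheaply. Let $\tau_\ell=(K4^\ell)^{-1/2}$, and
let $J\ge0$ be the least integer with $2^J\ge L/K$.

\begin{algorithm}[ht]
\caption{\textsc{MaxMean}$(L)$}\label{alg:max}
\begin{algorithmic}[1]
\STATE Draw $T\in\{0,\ldots,L\}$ with $\Pr(T=\ell)=4^{-\ell}$ for
 $1\le\ell\le L$.
\STATE $a_0=\textsc{Select}(\CA,1)$, $D_0=0$.
\FOR{$\ell=1,\ldots,T$}
\STATE $b_\ell=\textsc{Select}(\CA,4^\ell)$.
\STATE For $j=0,\ldots,J$, average $2^jK4^\ell$ differences of $b_\ell$ and
 $a_{\ell-1}$. Stop and reject $b_\ell$ as soon as an average is at most
 $8\tau_\ell$.
\STATE If $b_\ell$ was rejected, set $a_\ell=a_{\ell-1}$ and $D_\ell=0$.
 Otherwise set $a_\ell=b_\ell$, and let $D_\ell$ be the average of $K4^\ell$
 new differences of $b_\ell$ and $a_{\ell-1}$.
\ENDFOR
\RETURN a fresh draw of $a_0$ plus $4^TD_T$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:max}
For every integer $L\ge1$, Alg.~\ref{alg:max} uses $\CO(KL)$ draws in
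expectation. Its output has variance $\CO(1)$ and mean within $\CO(2^{-L})$
of $\theta^*$.
\end{lemma}

The cost is linear in both $K$ and $L$. This is the source of the factor
$K\lambda$ in Theorem~\ref{thm}(a).

\subsection{Refining an Estimate}

We shall write the value of a child as a telescoping sum over the accuracies
$\eps,\eps/q,\eps/q^2,\ldots$ For large $p$, the terms must be of order
$\eps/p$, although the estimates being subtracted have errors of order
$\eps$. Algorithm~\ref{alg:inc} achieves this by limiting how far an
estimate moves at each refinement. It takes estimators $Z_x$ for
$x\in(0,1)$ as input, with the convention $Z_x=1/2$ for $x\ge1$.

\begin{algorithm}[ht]
\caption{\textsc{Increment}$(\eps)$, with $\eps_j=\eps q^{-j}$ and
$\delta_j=\eps_{j+1}-\eps_j$}\label{alg:inc}
\begin{algorithmic}[1]
\STATE If $p\le4$, return a copy of $Z_\eps$ minus the average of
 $\lceil q^{-2}\rceil$ copies of $Z_{\eps_1}$.
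\STATE Set $g_j=1/2$ whenever $\eps_j\ge1$.
\FOR{$j\ge0$ with $\eps_j<1$, in decreasing order}
\STATE Let $z_j$ be the median of five copies of $Z_{\eps_j}$, and
 $d_j=|z_j-g_{j+1}|$.
\STATE Obtain $g_j$ by moving $g_{j+1}$ towards $z_j$ by
 $\min\{d_j,\max(6\delta_j,\,d_j-2\eps_j)\}$.
\ENDFOR
\RETURN $g_0-g_1$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:inc}
Let $V\in[0,1]$ and $\eps\in(0,1)$. Suppose that for all $x\in[\eps,1)$ we
can draw independent copies of $Z_x$, where
\begin{equation}\label{eq:Z}
 |\E Z_x-V|\le(1-1/p)x,\qquad \|Z_x-\E Z_x\|_2\le\sigma_x/8.
\end{equation}
Then there are numbers $(v_x)_{x\ge\eps}$, equal to $1/2$ for $x\ge1$, with
$|v_x-V|\le x$ and the following property. For $x\in[\eps,1)$, the output
$X_x$ of \textsc{Increment}$(x)$ satisfies
\[
 \E X_x=v_x-v_{x/q},\qquad \|X_x\|_2\le20\sigma_x.
\]
It uses at most $5q^{-2j}$ copies of $Z_{x/q^j}$ for each $j\ge0$.
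\end{lemma}

\subsection{Multilevel Tree Search}

Algorithm~\ref{alg:search} combines these components. It defines an
action-value estimator $Y$, a value estimator $Z$ and an increment $X$ by
mutual recursion. Every invocation uses fresh randomness, and $C_1,C_2$ are
large universal integers.

\begin{algorithm}[ht]
\caption{Multilevel tree search, with $\eps'=(1-1/p)^2\eps/\gamma$}
\label{alg:search}
\begin{algorithmic}[1]
\STATE $Y_\eps(\omega,a)$: Let $\bar r$ be the average of
 $\lceil\sigma_\eps^{-2}\rceil$ rewards sampled at $(\omega,a)$. For each
 $j\ge0$ with $\eps'q^{-j}<1$, sample $n_j=\lceil2^jq^{-2j}\rceil$
 successors $\omega'$ of $(\omega,a)$, and let $\bar X_j$ be the average of
 $X_{\eps'q^{-j}}(\omega')$ over them. Return
 $\bar r+\gamma(1/2+\sum_j\bar X_j)$.
\STATE $Z_\eps(\omega)$: Run \textsc{MaxMean}$(\lceil\lambda\rceil+C_1)$ a
 total of $C_2$ times on the arms $Y_\eps(\omega,a)/(30\sigma_\eps)$. Return
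 $30\sigma_\eps$ times the average output.
\STATE $X_\eps(\omega)$: Return \textsc{Increment}$(\eps)$, applied to the
 estimators $Z_x(\omega)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:search}
Let $\gamma^{-p}\ge CK\lambda$. For all $\omega$, $a$ and $\eps\in(0,1)$,
the estimator $Y_\eps(\omega,a)$ has mean within $(1-1/p)^2\eps$ of
$Q(\omega,a)$ and standard deviation at most $30\sigma_\eps$. It makes at
most $4p^2\eps^{-p}$ calls in expectation. The estimator $Z_\eps(\omega)$
satisfies \eqref{eq:Z} with $x=\eps$ and $V=V(\omega)$, and makes
$\CO(K\lambda p^2\eps^{-p})$ calls in expectation.
\end{lemma}

Theorem~\ref{thm}(a) follows by running \textsc{Select}, or averaging $Z$,
at the root.

\subsection{Lower Bounds}\label{sec:lower}

Hiding one reward in a deterministic tree gives $\gamma^{-p^*}\ge K$
\citep{kearns}. To gain the factor $\lambda$, we hide at every node both
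which action differs from the others and the scale at which it differs.

Fix an integer $L\ge1$. Let $w_\ell=2^{\ell-L}$ for $1\le\ell\le L$, and let
$\bar w$ be the average of these numbers. We define an \emph{$h$-action with
tilt $x\in[-1,1]$} recursively. A $0$-action pays $1-\gamma$ with
probability $(1+x)/2$ and $0$ otherwise, and no rewards follow it. An
$(h+1)$-action pays nothing. Each call to it produces a new node whose $K$
actions are $h$-actions, with tilts given by an independent hidden type:
\begin{itemize}
\item Each type $(a,\ell,\pm)$ has probability $(1+xw_\ell)/(4KL)$. Action
$a$ then has tilt $\pm2^{-\ell}$, and the others have tilt $0$.
\item The \emph{null} type has probability $(1-x\bar w)/2$. All tilts are
then $0$.
\end{itemize}
By induction, an $h$-action has value $\alpha_h+\beta_hx$, where $\alpha_h$
does not depend on $x$ and
\begin{equation}\label{eq:slope}
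 \beta_h=\tfrac12(1-\gamma)\rho^h,\qquad\rho=\gamma2^{-L-2}.
\end{equation}
Indeed, since $K\ge2$, a node of type $(a,\ell,+)$ has value
$\alpha_h+\beta_h2^{-\ell}$ and every other node has value $\alpha_h$. Hence
$\beta_{h+1}=\gamma\beta_h\sum_\ell w_\ell2^{-\ell}/(4L)=\rho\beta_h$.

\begin{lemma}\label{lem:info}
Consider a randomised procedure that makes a bounded number of calls, $N$ of
them at or below a given $h$-action. Let $\Pr_x$ be the law of its record
when that action has tilt $x$. There are functions $m_i\in[-1,1]$ of the
record, with $\E_0m_i=0$, such that
\[
 \frac{d\Pr_x}{d\Pr_0}=\prod_i(1+xm_i),\qquad
 \E_0\sum_im_i^2\le\iota^h\,\E_0N,\qquad
 \text{where }\iota=\frac{416\cdot4^{-L}}{KL}.
\]
\end{lemma}

Each level thus multiplies the squared difference in value by about
$\gamma^24^{-L}$, and the bound on the information per call by about
$4^{-L}/(KL)$. Taking $L\approx1/(p-2)$ gives Theorem~\ref{thm}(b).

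\section{Conclusions and related work}\label{sec:related}

Earlier guarantees can be compared through their effective branching
factors. This factor is $\phi$ for the flat searches of \citet{dimi}. It is
$\max\{\gamma^{-2},\phi\}$ in the worst case for TrailBlazer \citep{grill},
whose exponent for infinite $\phi$ is problem-dependent and may be infinite.
Sparse sampling \citep{kearns} does not depend on $\phi$, but is not
polynomial in $1/\eps$. \citet[Theorem~1.1]{beck} obtain a polynomial bound
with a scheme whose cost grows by a factor of at least $4K^2/(1-\gamma)^2$
per step of lookahead. Our factor is $\CO(K)$ whenever $K\gamma^3\ge1$.

The closest results are those of \citet{belA,belB}. For Wasserstein
non-expanding transitions in dimension $d$ and $\gamma\ge1/2$, he obtains
exponents of order $\min\{d,\log K/(1-\gamma)\}$. In \eqref{eq:law} the
undetermined constant multiplies the branching factor rather than the
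exponent. As a result, $p^*\log(1/\gamma)/\log K\to1$ as $K\to\infty$,
uniformly over $\gamma\ge K^{-1/3}$. \citet{belB} also finds exact exponents
for more regular classes, including exponent $2$ under continuity in total
variation. Corollary~\ref{cor} shows that exponent $2$ requires some
restriction on the transitions, however heavy the discounting. The lower
bounds of \citet{kearns} and \citet{olop} do not exclude exponent $2$ when
$K\gamma^2\le1$.

Several of our tools are borrowed. Telescoping over accuracies is multilevel
Monte Carlo \citep{giles}, applied to Bellman equations by \citet{beck}.
\citet{belB} combines it with projections onto intervals around a coarse
estimate. The random level in Alg.~\ref{alg:max} follows \citet{rhee}, and
the separate control of bias and variance follows \citet{grill}. Elimination
with growing sample sizes goes back to \citet{feige} and \citet{evendar},
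and escalating tests of an incumbent appear in \citet{assadi}. Measuring
hardness by information per query is familiar from \citet{bendavid}. Lower
bounds for adaptive estimation of nested expectations, based on stopped
mixture likelihoods, appear in a recent preprint \citep{curv}, and we claim
no priority for the one-level case of Lemma~\ref{lem:info}. What we need is
its form, which is preserved from one level to the next with a universal
constant.

We have determined the effective branching factor of sampling-based tree
search up to a constant. The constants $c$ and $C$ are far apart, so for
fixed $K$ and $\gamma\to1$ the exponent is still known only up to a constant
factor. The upper bound applies to every prior from which one can simulate.
The lower bound relies on Assumption~\ref{ass}, and its trees have a
branching factor that grows as $\eps\to0$. It does not rule out faster
planners that exploit a small $\phi$, informative leaf bounds, or the form
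of a particular prior.

\appendix
\section{Proofs of the main results}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Let $k=|S|$. The tournament uses at most $6kn\sum_ii^42^{-i}=\CO(kn)$ draws,
and the last duel uses $6kn$. The product $kn$ halves in the recursive call,
so the total is $\CO(kn)$.

The \emph{loss} of a duel is the larger of the two means minus the mean of
the winner. Suppose the means differ by $d>0$. By Chebyshev's inequality, a
duel of size $m$ errs with probability at most $3(2/(md^2))^2$. Its loss
therefore has $L^4$ norm at most $2/\sqrt m$. The gap $\Delta(a'')$ is at
most the sum of the losses of the duels on the path from a best arm to the
top of the bracket. Thus
\begin{equation}\label{eq:ko}
 \|\Delta(a'')\|_4\le\sum_i\frac{2}{i^2\sqrt n}\le\frac4{\sqrt n}.
\end{equation}

For a family $U=(U_n)$, define the norm
$\|U\|_*^2=\sum_{n\in\{1,2,4,\ldots\}}n\E U_n^2$. Suppose that all $U_n$
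take values in one set with at most $m$ nonzero elements, and that
$\|U_n\|_4\le b/\sqrt n$. Summing over those elements $y$ and using Markov's
inequality gives
\begin{equation}\label{eq:sparse}
 \|U\|_*^2\le\sum_y\sum_n\min\{ny^2,\,b^4/(ny^2)\}\le4b^2m.
\end{equation}

Let $H_k$ be the supremum of $\|G\|_*$ over all sets of $k$ arms, so that
$H_1=0$. The norm depends only on marginal laws, so we may use the same $S'$
for all $n$. Let $d=\min_{a\in S'}\Delta(a)$. The smaller gap of the two
finalists satisfies
\[
 G^\circ:=\min\{\Delta(a'),\Delta(a'')\}
 \le(\Delta(a')-d)+\min\{d,\Delta(a'')\}.
\]
The first term is the gap within $S'$ of a call with parameter $2n$, so its
norm is at most $H_{k/4}/\sqrt2$. Order $S$ by increasing gap, with ties
broken in a fixed way, and let $m$ be the least rank of an element of $S'$.
Then $\E m=(k+1)/(k/4+1)\le4$. Given $S'$, the second term takes at most $m$
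values. By \eqref{eq:ko} and \eqref{eq:sparse}, applied conditionally on
$S'$, its norm is at most $16$.

Let $U$ be the loss of the last duel, so that $G=G^\circ+U$. Then
\[
 G\le\tfrac54G^\circ+G\ind{G\le5U}.
\]
The last term takes at most $k$ nonzero values and has $L^4$ norm at most
$10/\sqrt{kn}$. By \eqref{eq:sparse}, its norm is at most $20$. Hence
$H_k\le\frac{5}{4\sqrt2}H_{k/4}+40$. Since $5<4\sqrt2$, this gives
$H_k=\CO(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Define $a_\ell,b_\ell,D_\ell$ for all $\ell\le L$, independently of $T$.
Condition on $a_{\ell-1}$ and $b_\ell$, and let
$d=\theta_{b_\ell}-\theta_{a_{\ell-1}}$. The $j$-th average in the test has
variance at most $2^{1-j}\tau_\ell^2$. Chebyshev's inequality gives two
facts.
\begin{enumerate}
\item[(i)] If $d\ge16\tau_\ell$, the test rejects with probability at most
$\sum_j2^{1-j}/64\le1/16$.
\item[(ii)] If $d\le4\tau_\ell$, stage $j$ is passed with probability at
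most $2^{-j}/8$. The test then accepts with probability at most
$2^{-J}\le K/L$, and its expected number of draws is at most
$2K4^\ell\sum_j2^j8^{-j}=\CO(K4^\ell)$.
\end{enumerate}
In every case the test uses $\CO((K+L)4^\ell)$ draws.

Let $u_\ell=4^\ell\E\Delta(a_\ell)^2$. If
$\Delta(a_{\ell-1})>\max\{2\Delta(b_\ell),32\tau_\ell\}$, then (i) applies.
Otherwise $\Delta(a_\ell)\le2\Delta(b_\ell)$ or
$\Delta(a_\ell)\le32\tau_\ell$. Therefore
\[
 u_\ell\le\frac{u_{\ell-1}}4+4\cdot4^\ell\E\Delta(b_\ell)^2
 +\sum_{a\in\CA}4^\ell\Delta(a)^2\ind{4^\ell\Delta(a)^2\le1024/K}.
\]
Sum this over $\ell$. The middle terms contribute $\CO(1)$ by
Lemma~\ref{lem:select}, which also gives $u_0=\CO(1)$. In the last term,
each arm contributes a geometric series with sum $\CO(1/K)$. It follows that
$\sum_{\ell=0}^Lu_\ell=\CO(1)$.

Let $\pi_\ell$ be the probability that $d>4\tau_\ell$ at level $\ell$. Since
$d\le\Delta(a_{\ell-1})$, Markov's inequality gives
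$\pi_\ell\le Ku_{\ell-1}/4$. Thus $\sum_\ell\pi_\ell=\CO(K)$.

Level $\ell$ is executed with probability at most $\frac434^{-\ell}$. By
(ii) and Lemma~\ref{lem:select}, it then uses $\CO((K+L\pi_\ell)4^\ell)$
draws in expectation. The expected total is $\CO(KL)$.

Since $D_\ell$ uses new draws,
$\E D_\ell=\E(\theta_{a_\ell}-\theta_{a_{\ell-1}})$. The output therefore
has mean $\E\theta_{a_L}$, which is within $2^{-L}\sqrt{u_L}$ of $\theta^*$.
The test at level $\ell$ accepts with probability at most $\pi_\ell+K/L$, so
\[
 4^\ell\E D_\ell^2\le u_\ell+4u_{\ell-1}+\frac2K\Bigl(\pi_\ell+\frac KL\Bigr).
\]
The mean squared distance of the output from $\theta^*$ is at most
$2(1+u_0)+2\sum_{\ell=1}^L4^\ell\E D_\ell^2=\CO(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inc}]
The number of copies can be read from the algorithm. The definitions of
$v_x$ below do not depend on $\eps$, so it suffices to treat $x=\eps$. Write
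$\sigma=\sigma_\eps$.

If $p\le4$, take $v_x=\E Z_x$. Then $X_\eps$ has variance at most
$2\sigma^2/64$, and $|\E X_\eps|\le2\eps/q=2p\sigma\le8\sigma$, as required.

Now let $p>4$, so that $q>1/2$. For $y=\ln4/(p-2)$ we have
$y/(1+y)\le1-q\le y$, which gives $1\le p(1-q)\le3$. Hence
$\sigma\le\delta_0\le3\sigma$. The law of $g_j$ depends only on $\eps_j$, so
we may define $v_{\eps_j}=\E g_j$. This gives the required mean of $X_\eps$.

Let $I_j$ be the closed interval with centre $V$ and radius $(1-1/p)\eps_j$.
Let $e_j$ be the distance from $g_j$ to $I_j$, and let
$\zeta_j=|z_j-\E Z_{\eps_j}|$. When $\eps_j\ge1$, we have $e_j=0$ and set
$\zeta_j=0$. A median of five deviates only if three of the copies do, so
$\Pr(\zeta_j>t\sigma_{\eps_j}/8)\le10t^{-6}$. Integrating this tail gives
$\|\zeta_j\|_4\le\sigma_{\eps_j}/4$.

We claim that
\begin{equation}\label{eq:e}
 e_j\le\zeta_j+2\eps_j,\qquad e_j\le\max\{\zeta_j,\,e_{j+1}-5\delta_j\}.
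\end{equation}
Both are trivial if $\eps_j\ge1$. Otherwise $z_j$ is within $\zeta_j$ of
$I_j$, and $|g_j-z_j|\le2\eps_j$. This proves the first inequality, and also
the second when $g_j=z_j$. If $g_j\ne z_j$, assume by symmetry that
$z_j<g_j\le g_{j+1}-6\delta_j$. Then $\min I_j-g_j\le\zeta_j$ and
$g_j-\max I_j\le e_{j+1}+\delta_j-6\delta_j$, which proves the claim.

Let $k$ be the least index with $\eps_k\ge2\eps$. Then $\eps_k<4\eps$, and
$e_k\le\zeta_k+4(\eps_k-\eps)$. Iterating the second inequality of
\eqref{eq:e} for $j<k$ yields
\[
 e_0\le\max_{0\le j\le k}\{\zeta_j-(\eps_j-\eps)\}
 \le\max_{0\le j\le k}\{\zeta_j-j\sigma\}.
\]
We have $\|\zeta_j\|_4\le\sigma$ for $j\le k$, and
$(\zeta-t)_+\le\zeta^2/(4t)$ for $t>0$. Consequently
\[
 \E e_0^2\le\frac{\sigma^2}{16}+\sum_{j\ge1}\frac{\sigma^2}{16j^2}
 \le\frac{\sigma^2}4.
\]
Since $\sigma/2\le q\sigma=\eps/p$, we obtain $|v_\eps-V|\le\eps$. The same
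bound at $\eps_1$ gives $\|e_1\|_2\le\sigma$. Finally,
$d_0\le\zeta_0+\eps+\eps_1+e_1$, so
\[
 |X_\eps|\le\max\{6\delta_0,d_0-2\eps\}\le6\delta_0+\zeta_0+e_1.
\]
Thus $\|X_\eps\|_2\le20\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Since $(1-1/p)^{-2p}\le16$, we have
\begin{equation}\label{eq:shift}
 (\eps')^{-p}\le16\gamma^p\eps^{-p}.
\end{equation}
For $C\ge16$, the ratio $\eps'/\eps$ is therefore a constant greater than
$1$, and the recursion has finite depth. We use induction on this depth.
Assume that, for all $x\in[\eps',1)$ and all nodes, $Z_x$ satisfies
\eqref{eq:Z} and makes at most $Ax^{-p}$ calls in expectation. The number
$A\ge1$ is chosen below. The assumption is empty when $\eps'\ge1$, in which
case we put $v_{\eps'}=1/2$.

\emph{Accuracy.} By Lemma~\ref{lem:inc}, the means telescope to
\[
 \E Y_\eps(\omega,a)=\E[r+\gamma v_{\eps'}(\omega')\mid\omega,a].
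\]
This is within $\gamma\eps'=(1-1/p)^2\eps$ of $Q(\omega,a)$. The averages in
$Y_\eps$ are independent, and $\gamma\sigma_{\eps'}\le\sigma_\eps$. So the
variance of $Y_\eps$ is at most
\[
 \sigma_\eps^2+\sum_j400\sigma_\eps^2q^{-2j}/n_j\le801\sigma_\eps^2.
\]
Lemma~\ref{lem:max} now applies. It shows that $\E Z_\eps$ differs from
$\max_a\E Y_\eps(\omega,a)$ by
$\CO(2^{-C_1}q\sigma_\eps)=\CO(2^{-C_1}\eps/p)$. Choose $C_1$ to make this
at most $\eps/(2p)$, and choose $C_2$ to make the standard deviation at most
$\sigma_\eps/8$. Since $(1-1/p)^2+1/(2p)\le1-1/p$, we obtain \eqref{eq:Z}.

\emph{Cost.} Recall that $q^{p-2}=1/4$. Sampling a successor and evaluating
$X_x$ there has expected cost at most
\[
 1+\sum_{i\ge0}5q^{-2i}A(x/q^i)^{-p}\le8Ax^{-p}.
\]
Using $n_j\le2^{j+1}q^{-2j}$ and \eqref{eq:shift}, the expected cost of
$Y_\eps$ is at most
\[
 2p^2\eps^{-p}+16A(\eps')^{-p}\sum_{j\ge0}2^{-j}
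 \le(2p^2+512A\gamma^p)\eps^{-p}.
\]
The decision to make a draw is independent of the cost of that draw. By
Lemma~\ref{lem:max} and Wald's identity, the expected cost of $Z_\eps$ is at
most $C_3K\lambda$ times the last bound, for a universal $C_3\ge1$. Take
$A=4C_3K\lambda p^2$ and $C=1024C_3$. Then $512A\gamma^p\le2p^2$. Hence
$Y_\eps$ costs at most $4p^2\eps^{-p}$ and $Z_\eps$ at most $A\eps^{-p}$,
which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(a)]
To estimate the value, average $\lceil q^{-2}\rceil$ copies of
$Z_\eps(\omega_0)$. The expected error is at most
$(1-1/p)\eps+q\sigma_\eps/8\le\eps$.

To choose an action, run \textsc{Select}$(\CA,n)$ on the arms
$Y_{\eps/2}(\omega_0,a)/(30\sigma_{\eps/2})$, where $n$ is the least power
of two above $C_4q^{-2}$. By Lemma~\ref{lem:select}, the expected gap in the
original units is $\CO(\sigma_{\eps/2}/\sqrt n)$. This is at most $\eps/p$
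for a large universal $C_4$. Adding the biases of the chosen arm and of an
optimal arm, the expected regret is at most
$\eps/p+(1-1/p)^2\eps\le\eps$.

In both cases the cost follows from Lemma~\ref{lem:search} and
$q^{-2}\le4^\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Everything outside the given action may be treated as private randomness of
the procedure. Let child $i$ be the outcome of the $i$-th call to the
action, with $i$ ranging up to the bound on the number of calls. Define its
score $f_i$ as follows. For $h=0$, it is $1$ if the reward is paid and $-1$
otherwise. For $h\ge1$, it is $w_\ell$ for type $(a,\ell,\pm)$ and $-\bar w$
for the null type.

The tilt multiplies the joint law of the children and their subtrees by
$\prod_i(1+xf_i)$. Under $\Pr_0$ the scores are independent and centred.
They remain independent given the record of the first $t$ calls, because the
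probability of that record given the types has one factor for each child.
Let $m_i(t)$ be the conditional mean of $f_i$ given this record. The
likelihood ratio at time $t$ is then
\[
 \Lambda_t(x)=\prod_i(1+xm_i(t)).
\]
We omit $t$ at the final time. Put $M=\sum_im_i$ and $W=\sum_im_i^2$. It
remains to prove that $\E_0W\le\iota^h\E_0N$. For $h=0$ we have $W=N$. We
assume the bound for $h$ and prove it for $h+1$ in three steps.

\emph{Step 1: one $h$-action.} Each $m_i(t)$ is a $\Pr_0$-martingale started
at $0$, and each call changes at most one of them. Hence $\E_0M^2=\E_0W$,
and $M(t)$ has jumps of size at most $2$. Let
$R=\max_t\max\{|M(t)|,W(t)^{1/2}\}$. Doob's inequality, applied to $M$ and
to each $m_i$, gives
\begin{equation}\label{eq:doob}
 \E_0R^2\le8\E_0W\le8\iota^h\E_0N.
\end{equation}
Let $\Gamma_\ell=\frac12\bigl(\Lambda(2^{-\ell})+\Lambda(-2^{-\ell})\bigr)$.
For $|u|\le1/2$ we have $u-u^2\le\ln(1+u)\le u$, and so
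\[
 e^{-4^{-\ell}W}\cosh(2^{-\ell}M)\le\Gamma_\ell\le\cosh(2^{-\ell}M).
\]
Thus $|\Gamma_\ell-1|\le4^{-\ell}R^2$ whenever $2^\ell\ge R$. For the other
$\ell$ we use $|\Gamma_\ell-1|\le1+\Gamma_\ell$. Summing two geometric
series gives
\[
 \Bigl|\sum_\ell w_\ell(\Gamma_\ell-1)\Bigr|
 \le4\cdot2^{-L}R+\sum_\ell w_\ell\Gamma_\ell\ind{R>2^\ell}.
\]
By the Cauchy--Schwarz inequality,
\[
 \Psi:=\frac{\bigl(\frac1L\sum_\ell w_\ell(\Gamma_\ell-1)\bigr)^2}
            {1+\frac1L\sum_\ell\Gamma_\ell}
 \le\frac{32\cdot4^{-L}R^2}{L^2}
 +\frac{2\cdot4^{-L}}L\sum_\ell4^\ell\Gamma_\ell\ind{R>2^\ell}.
\]
At the first time $t$ with $\max\{|M(t)|,W(t)^{1/2}\}>2^\ell$, we have
$|M(t)|\le2^\ell+2$, and hence $\Lambda_t(\pm2^{-\ell})\le e^2$. Optional
stopping gives
\[
 \E_0\bigl[\Gamma_\ell\ind{R>2^\ell}\bigr]\le e^2\,\Pr_0(R>2^\ell).
\]
Also $\sum_\ell4^\ell\ind{R>2^\ell}\le\frac43R^2$, and $32+\frac83e^2<52$.
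With \eqref{eq:doob}, we obtain
\begin{equation}\label{eq:psi}
 \E_0\Psi\le\frac{52\cdot4^{-L}}L\,\E_0R^2\le K\iota^{h+1}\E_0N.
\end{equation}

\emph{Step 2: one node.} Consider a procedure that makes $N$ calls within a
single child of an $(h+1)$-action with tilt $0$. Let $\Pr$ be the law of its
record, and let $\Pr^\circ$ be that law given the null type. Let $m$ be the
posterior mean of the child's score. Write $\Gamma_{a,\ell}$, $\Psi_a$ and
$N_a$ for the quantities of Step~1 at action $a$ of this node. Averaging
over types gives
\[
 \frac{d\Pr}{d\Pr^\circ}
 =\frac12\Bigl(1+\frac1{KL}\sum_{a,\ell}\Gamma_{a,\ell}\Bigr),\qquad
 m\,\frac{d\Pr}{d\Pr^\circ}
 =\frac1{2KL}\sum_{a,\ell}w_\ell(\Gamma_{a,\ell}-1).
\]
By the convexity of $(y,z)\mapsto y^2/z$, then \eqref{eq:psi}, and finally
$\Pr\ge\frac12\Pr^\circ$,
\[
 \E m^2\le\frac1{2K}\sum_a\E^\circ\Psi_a
 \le\frac{\iota^{h+1}}2\sum_a\E^\circ N_a\le\iota^{h+1}\E N.
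\]

\emph{Step 3: one $(h+1)$-action.} Under $\Pr_0$, everything outside the
subtree of child $i$ is independent of that subtree, so it too can be
treated as private randomness. Step~2 then bounds $\E_0m_i^2$ by
$\iota^{h+1}$ times the expected number of calls within child $i$. Summing
over $i$ completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(b)]
Take $c=2^{-19}$. Consider a planner for either task that makes at most
$\bar N$ calls in expectation on every tree, and let
$n=\lceil10\bar N\rceil$.

We use two hypotheses. Under both, the root actions other than action $1$
have a known value $\alpha$. Action $1$ has value $\alpha+b/2$ under one
hypothesis and $\alpha-b/2$ under the other, where $b\ge50\eps$. The planner
gives a test between them: check whether $\hat a=1$, or whether
$\hat V>\alpha+b/4$. A wrong answer entails regret or error at least $b/4$,
so it has probability at most $0.08$. Cutting the planner off after $n$
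calls adds at most $0.1$. If both error probabilities are at most $1/5$, the
two laws of the record are at total variation distance at least $3/5$.

\emph{The case $\gamma^{-p}\le K$.} This includes all $p\ge3$, since then
$\lambda\le3$. Let action $1$ lead to a deterministic $K$-ary tree, and
consider its $K^h$ edges whose rewards are discounted by $\gamma^h$. Either
one uniformly chosen such edge pays $1-\gamma$, or nothing in this tree
pays. Put $b=(1-\gamma)\gamma^h$, and let the other root actions pay $b/2$
once. The distance between the two laws is at most $n/K^h$, so
$n\ge\frac35K^h\ge\frac35\gamma^{-ph}$. Taking the largest $h$ with
$b\ge50\eps$ proves the claim.

\emph{The case $p<3$.} Let $L=\lceil1/(p-2)\rceil$, so that $L\ge\lambda/3$
and $(p-2)L\le2$. The hypothesis $\gamma^{-p}\le cK\lambda$ gives
\[
 \iota\le\frac{1248\cdot4^{-L}}{K\lambda}
 \le\frac{\gamma^p4^{-L}}{256}\le\rho^p.
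\]
Let $h$ be the largest integer with $b:=\beta_h\ge50\eps$, which exists for
small $\eps$. Make all root actions $h$-actions. Action $1$ has tilt
$\pm1/2$, and the others have tilt $0$. For any procedure with at most $n$
calls, Lemma~\ref{lem:info} gives
\[
 \mathrm{KL}(\Pr_0\,\|\,\Pr_{\pm1/2})=-\E_0\sum_i\ln(1\pm m_i/2)
 \le\tfrac14\E_0\sum_im_i^2\le\tfrac14\iota^hn.
\]
By Pinsker's inequality and the triangle inequality, $\Pr_{1/2}$ and
$\Pr_{-1/2}$ are at distance at most $(\iota^hn/2)^{1/2}$.

The planner's guarantee concerns fixed trees, whereas an $h$-action creates
a new child at every call. To connect the two, give each $j$-action with
$1\le j\le h$ a list of $B$ equally likely children. Draw their types
independently in advance, and label nodes by position only. Every
realisation is a fixed tree, on which the guarantee holds.

As $B\to\infty$, the root action values converge in probability to those of
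Section~\ref{sec:lower}, by induction on the height and the law of large
numbers for bounded variables. The truncated test therefore errs with
probability at most $0.18+o(1)$ under each hypothesis. In $n$ calls, some
listed child is returned twice with probability at most $n^2/B$. Until that
happens, the record can be coupled with the record in the model of
Section~\ref{sec:lower}, with the labels supplied by private randomness. For
large $B$, we thus obtain a test in that model with both error probabilities
at most $1/5$.

It follows that $(\iota^hn/2)^{1/2}\ge3/5$. By \eqref{eq:slope} and the
maximality of $h$,
\[
 n\ge\frac{18}{25}\,\rho^{-ph}
 \ge\frac{18}{25}\Bigl(\frac{(1-\gamma)\rho}{100\,\eps}\Bigr)^p.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The function $F(p)=\gamma^{-p}(p-2)/(Kp)$ increases continuously from $0$ to
$\infty$ on $(2,\infty)$. Theorem~\ref{thm} gives
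$F^{-1}(c)\le p^*\le F^{-1}(C)$. This proves $p^*>2$ and \eqref{eq:law}.

If $K\gamma^3\ge1$, the first case of the preceding proof gives
$p^*\ge\log K/\log(1/\gamma)\ge3$. Then $\gamma^{-p^*}\le3CK$ by
\eqref{eq:law}.

Finally, put $\eta=p^*-2$. Then \eqref{eq:law} reads
$cK\gamma^{2+\eta}\le\eta/(2+\eta)\le CK\gamma^{2+\eta}$. As $\gamma\to0$,
the upper bound gives $\eta=\CO(K\gamma^2)$. Hence $\gamma^\eta\to1$, and
the lower bound gives $\eta=\Theta(K\gamma^2)$.
\end{proof}

\end{document}
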